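# Independent Resampling for Monte Carlo Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We present an algorithm for combining sample sets without losing independence. It receives $m$ sets of $N$ independent samples and a weight function on $m$-tuples. It selects $M$ tuples whose joint law approximates, in total variation, that of $M$ independent draws from the weighted product distribution. The input distributions need not be known. If they have no atoms, the algorithm is nearly optimal on every instance: given $O(m^2\log(4mM/\delta))$ times as many samples, it matches the error of any selection rule, up to a logarithmic factor and an additive $\delta$. The tuples are drawn from Shearer's distribution, the extremal distribution of the Lovász local lemma.

As an application, we determine up to logarithms the minimax error of sampling from any fixed graphical model whose factors are known only through samples. This result holds for $M$ up to order $N/\log N$, and for factors that are bounded above and below and Hölder of order $s\le1$ (or $s\le2$, if periodic). For hidden Markov models the sampler runs in expected polynomial time.

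**Keywords:** graphical models, hidden Markov models, importance resampling, Lovász local lemma, minimax rates, Monte Carlo methods, Poisson processes

## 1 Introduction

Many inference algorithms for continuous spaces represent distributions by sample sets. The Monte Carlo hidden Markov models (MCHMMs) of Thrun and Langford [24] take this idea particularly far: the forward and backward messages, and even the model, are sample sets. Some operations are easy in this representation. Independent samples remain independent when passed through a transition kernel, and also when thinned by a bounded likelihood.

The difficult operation is to *combine* several sets, as Baum-Welch must when it joins forward and backward information. One can weight all tuples of points and resample, but the output is then dependent, because tuples share points. Forbidding repeated points changes the distribution of the output. Giving each output its own batch of inputs restores independence but wastes most of the tuples.

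A second difficulty arises when the densities being multiplied cannot be evaluated. Thrun and Langford convert the sample sets into density trees, prove asymptotic consistency, and ask what error to expect from finite sets. They also report better performance from trees deeper than their analysis permits.

This paper determines how many independent samples a combination of sample sets can yield. For an arbitrary weight function, the answer is governed by the likelihood ratios of the marginals of the target. A single algorithm attains it, up to a factor in sample size that is logarithmic in $M$ and polynomial in the number of sets. From this we derive the minimax error of inference in graphical models with sampled factors, under the regularity conditions in the abstract. Throughout, error refers to the law of the output averaged over the random input. We study inference, and make no claim about the convergence of EM.

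Section 2 defines the problem and proves a lower bound. Section 3 develops resampling through matchings, and Section 4 states the algorithm. Its error is analyzed in Section 5. Section 6 treats graphical models and HMMs. Related work is discussed in Section 7, and Section 8 concludes.

## 2 Combining Sample Sets

Let $F_1,\dots,F_m$ be distributions on standard Borel spaces, with product $F$. Let $g\ge0$ be a weight function with $0<G=\int g\,dF<\infty$. The *target* $P$ has density $r=g/G$ with respect to $F$.

The input consists of $N$ samples from each $F_e$, all independent. A *tuple* contains one point from each set. A *resampler* is a randomized rule that outputs $M$ tuples of input points. Its *error* is the total variation distance between the law of its output and $P^{\otimes M}$.

For nonempty $S\subseteq\{1,\dots,m\}$, write $F_S=\bigotimes_{e\in S}F_e$ and
$$r_S(x_S)=\int r\,dF_{S^c}.$$
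This is the density of the $S$-marginal of $P$. Call $x$ *$\kappa$-heavy* if $M\,r_S(x_S)>\kappa^{|S|}$ for some nonempty $S$, and put
$$p(\kappa)=P(x\text{ is }\kappa\text{-heavy}).\tag{1}$$
The input contains $N^{|S|}$ partial tuples of type $S$. So for $\kappa\approx N$, a heavy tuple has a part that the input supplies less often than the output requires.

**Theorem 1 (Lower Bound).** *If no $F_e$ has atoms, every resampler has error at least $\frac1{16}\min\{1,M\,p(33mN)\}$, even if it knows $F$.*

**Proof.** Put $\kappa=33mN$ and $p=p(\kappa)$. Let $Y$ count the partial tuples of input points, over all types $S$, that satisfy $Mr_S>\kappa^{|S|}$. Since $F_S(Mr_S>\kappa^{|S|})\le Mp\,\kappa^{-|S|}$,
$$EY\le Mp\sum_{S\neq\emptyset}(33m)^{-|S|}\le Mp\,(e^{1/33}-1)\le Mp/32 .$$
Consider the event that the outputs are pairwise distinct in every position and more than $Mp/2$ of them are heavy. Under $P^{\otimes M}$ distinctness is certain, so the Paley-Zygmund inequality gives the event probability at least $\frac14Mp/(1+Mp)\ge\frac18\min\{1,Mp\}$. For a resampler, the event implies $Y\ge\max\{1,Mp/2\}$. By Markov's inequality this has probability at most $\frac1{16}\min\{1,Mp\}$. □

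As an example, let $P$ be a Markov chain with atomless marginals $F_e$, whose transition densities with respect to $F_{e+1}$ take only the values $0$ and $K$. Then $r_S\le K^{|S|-1}$, so $p(\kappa)=0$ for $\kappa\ge\max\{M,K\}$. The standard devices need far more than $\max\{M,K\}$ samples when both numbers are large:

- Rejection sampling on $N$ disjoint tuples needs $N$ of order $MK^{m-1}$.
- Importance resampling [19] over all tuples repeats a point unless $N$ is at least of order $M^2$.
- Separate batches need $N$ at least of order $MK^{1-1/m}/m$, by Theorem 1 applied to one batch.

Our algorithm reaches error $\delta$ with $N=O(m\max\{M,K\}\log(4mM/\delta))$.

## 3 Resampling Through Matchings

This section constructs a random family of disjoint tuples. We then show that it turns Poisson sample sets into a Poisson sample set, up to an explicit error.

### 3.1 Shearer's Distribution

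Fix $m$ finite sets of points and a weight $w_v\ge0$ for each tuple $v$. Points count as distinct even if their values coincide. Tuples of weight zero are ignored.

A *matching* is a set of pairwise disjoint tuples. Let $\Gamma(v)$ be the set of tuples that share a point with $v$, including $v$ itself, and let $D(v)=\sum_{u\in\Gamma(v)}w_u$. We call the sets *sparse* if $D(v)\le1/4$ for all $v$. Deleting points preserves sparsity.

For a weight vector $0\le a\le w$, define
$$\Psi(a)=\sum_{\text{matchings }J}\ \prod_{v\in J}(-a_v),$$
where the empty matching contributes $1$. Let $w^{-I}$ be $w$ with all tuples that meet the matching $I$ set to zero. *Shearer's distribution* [20, 21] assigns to $I$ the mass
$$\Psi(w^{-I})\prod_{v\in I}w_v .\tag{2}$$
Its useful feature is that the first factor depends only on the points that $I$ leaves behind.

Let $a^{v,t}$ be $a$ multiplied by $t$ on $\Gamma(v)$, and put $R(v,a)=\Psi(a^{v,0})/\Psi(a)$.

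**Lemma 1.** *If the sets are sparse and $0\le a\le w$, then $\Psi(a)>0$, $R(v,a)\le2$, and*
$$R(v,a)=\exp\Big(\int_0^1\sum_{u\in\Gamma(v)}a_u\,R(u,a^{v,t})\,dt\Big).\tag{3}$$

**Proof.** We have $\partial\Psi/\partial a_u=-\Psi(a^{u,0})$. So wherever $\Psi>0$, the derivative of $\log\Psi$ in $a_u$ is $-R(u,a)$. Integrating along $t\mapsto a^{v,t}$ gives (3), provided $\Psi>0$ on that path.

Suppose that $\Psi>0$ and $R\le2$ on the box $0\le a\le\sigma w$, as is true for $\sigma=0$. On this box (3) gives $R\le e^{1/2}<2$, and integration from $0$ gives $\Psi\ge\exp(-2\sum_vw_v)$. By continuity, the set of such $\sigma$ is both open and closed in $[0,1]$. Hence it contains $1$. □

### 3.2 Drawing a Matching

The alternating sum $\Psi$ never has to be evaluated. We use the following two procedures.

**Coin$(v,a)$.** Give up if $D(v)>1/4$. Otherwise draw a Poisson number of children, with mean $2D(v)$. Each child is a pair $(u,t)$, where $u\in\Gamma(v)$ is chosen with probability $w_u/D(v)$ and $t$ is uniform on $[0,1]$. Return heads if all of the following independent coins show heads:

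- one coin of bias $e^{2D(v)}/2$;
- for each child, a coin of bias $a_u/w_u$;
- for each child, Coin$(u,a^{v,t})$.

**Match.** Start with $I=\emptyset$. Generate proposals $(v,t)$ as a Poisson process of intensity $2w_v\,dt$ on $0\le t\le1$, and visit them in order of $t$. Add $v$ to $I$ if it is disjoint from $I$ and Coin$(v,t\,w^{-I})$ returns heads.

**Lemma 2.** *If the sets are sparse, Match returns a matching with distribution (2).*

**Proof.** Each call of Coin has at most $1/2$ children on average, so the recursion ends almost surely. By the generating function of the Poisson distribution, the probability $q(v,a)$ of heads satisfies
$$q(v,a)=\tfrac12\exp\Big(2\int_0^1\sum_{u\in\Gamma(v)}a_u\,q(u,a^{v,t})\,dt\Big).$$
On functions with values in $[0,1]$, the right side is a contraction in the supremum norm, with constant $e^{1/2}/4$. By Lemma 1, $R/2$ is a fixed point. Thus $q=R/2$.

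Match is therefore a Markov jump process that adds a tuple $v$ disjoint from $I$ at rate $w_vR(v,tw^{-I})$. Define $\pi_t(I)=t^{|I|}\,\Psi(tw^{-I})\prod_{v\in I}w_v$. Differentiation gives
$$\frac{d}{dt}\pi_t(I)=\sum_{v\in I}\pi_t(I\setminus v)\,w_vR\big(v,tw^{-(I\setminus v)}\big)-\pi_t(I)\sum_{v\text{ disjoint from }I}w_vR(v,tw^{-I}).$$
This is the forward equation of the process, and $\pi_0$ is the point mass at $\emptyset$. So the final law is $\pi_1$, which is (2). □

### 3.3 Poisson Sample Sets

We use the Mecke formula [11, Chapter 4]. For a Poisson process $\Pi$ with finite intensity $\zeta$, and any $H\ge0$,
$$E\sum_{x_1,\dots,x_j\in\Pi\text{ distinct}}H\big(x_1,\dots,x_j;\,\Pi\setminus\{x_1,\dots,x_j\}\big)=\int E\,H(x_1,\dots,x_j;\Pi)\,d\zeta^{\otimes j}.$$

Let $\Pi=(\Pi_1,\dots,\Pi_m)$ be independent Poisson processes with intensities $nF_e$. Give tuples the weight $w=M'r/n^m$, for some $M'>0$. Let $\Xi$ be an independent Poisson process of tuples, with intensity $M'P$. We write $\Pi+\Xi$ for the sets obtained by adding the entries of these tuples to $\Pi$.

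**Theorem 2 (Poisson Resampling Theorem).** *The total variation distance between the output of Match on $\Pi$ and the process $\Xi$ is at most $\Pr(\Pi+\Xi\text{ is not sparse})$.*

**Proof.** For sets $\omega$, write $\Psi(\omega)$ for the value of $\Psi$ at the weights of their tuples. Apply Lemma 2, list each matching of size $j$ in its $j!$ orders, and use the Mecke formula in each of the $m$ sets. For $H\ge0$ this gives
$$\begin{aligned}E\big[1_{\Pi\text{ sparse}}\,H(I,\Pi-I)\big]&=\sum_{j\ge0}\frac{M'^j}{j!}\int E\big[1_{\Pi+\mathbf v\text{ sparse}}\,\Psi(\Pi)\,H(\mathbf v,\Pi)\big]\,P^{\otimes j}(d\mathbf v)\\&=e^{M'}E\big[1_{\Pi+\Xi\text{ sparse}}\,\Psi(\Pi)\,H(\Xi,\Pi)\big].\end{aligned}$$
The factor $\Psi(\Pi)$ does not involve $\Xi$. Hence, given that $\Pi$ is sparse and that the leftover points are $\omega$, the output is distributed as $\Xi$ conditioned on $\omega+\Xi$ being sparse.

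The distance of this conditional law from the law of $\Xi$ is $\varphi(\omega)=\Pr(\omega+\Xi\text{ is not sparse})$. Now $\varphi(\Pi-I)\le\varphi(\Pi)$, and $\varphi(\Pi)=1$ whenever $\Pi$ is not sparse. The overall distance is thus at most $E\varphi(\Pi)$. □

## 4 The Resampling Algorithm

Table 1 gives the complete algorithm. It adds two things to Match: a conversion to Poisson sample sets, and a rough estimate of the unknown normalizer $G$.

**Table 1: Independent resampling.**

> **Input:** $m$ sets of $N$ samples, the weight $g$, the output size $M$, and $\delta\in(0,1)$. Put $\ell=\lceil\log(4mM/\delta)\rceil$ and $n=N/4$.
>
> 1. From each set keep a Poisson$(N/2)$ number of points. Split them at random into a main process $\Pi_e$ of intensity $nF_e$ and $\ell$ pilot processes of intensity $(n/\ell)F_e$.
> 2. For each of the $\ell$ pilot groups, compute $(\ell/n)^m\sum_vg(v)$. Let $\hat G$ be a median of these values.
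> 3. Give the tuples of $\Pi$ the weights $w_v=4(M+\ell)\,g(v)/(n^m\hat G)$, and run Match.
> 4. Output $M$ tuples of the matching, chosen uniformly and in random order.
>
> The algorithm gives up, and outputs arbitrary tuples, if a Poisson count exceeds $N$, if $\hat G=0$, if $\sum_vw_v>N$, if Coin gives up, or if the matching has fewer than $M$ tuples.

The tuples need not be listed. Define a *summation step* as follows: given a subset of each sample set, compute the total weight of the tuples they form, and draw one tuple in proportion to its weight. For a chain $g=\prod_eg_e(x_e,x_{e+1})$, the forward-backward algorithm does this in $O(mN^2)$ arithmetic operations.

The set $\Gamma(v)$ is a disjoint union of $m$ such products, indexed by the first position of agreement with $v$. On average there are at most $2N$ proposals, each causing at most two calls of Coin. The ratios $a_u/w_u$ can be read off $I$ and the recursion path. The algorithm therefore takes $O(mN+\ell)$ summation steps in expectation.

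## 5 Error Analysis

### 5.1 Near-Optimality on Every Instance

We state the main result and a corollary first. The proof follows three lemmas.

**Theorem 3 (Independent Resampling Theorem).** *There is an absolute constant $C$ such that, for all $F_1,\dots,F_m$, $g$, $N$, $M$ and $\delta$, the algorithm in Table 1 has error at most*
$$C\,(M+\ell)\;p\Big(\frac{N}{Cm\ell}\Big)+\delta .$$

**Corollary 1.** *Suppose that no $F_e$ has atoms, and that some resampler, possibly designed for this $F$, has error $\varepsilon$ with sets of size $N$. With sets of size at least $33Cm^2\ell N$, the algorithm in Table 1 has error at most $16C(1+\ell/M)\,\varepsilon+\delta$.*

**Proof of the corollary.** The claim is trivial if $\varepsilon\ge1/16$. Otherwise Theorem 1 gives $Mp(33mN)\le16\varepsilon$. Now apply Theorem 3, noting that $p$ is nonincreasing. □

### 5.2 Bounds for Auxiliary Quantities

Write $C=4C_1$, where $C_1$ is a sufficiently large absolute constant. Put
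$$\kappa=\frac{N}{Cm\ell},\qquad p=p(\kappa),\qquad\Lambda=\frac n\kappa=C_1m\ell.$$
We may assume $p\le1/C$, since otherwise Theorem 3 is trivial.

Call a tuple *regular* if it is not $\kappa$-heavy. Let $r'$ be $r$ restricted to regular tuples, with marginals $r'_S$. Then $r'_S\le r_S$, and $r'_S$ vanishes wherever $Mr_S>\kappa^{|S|}$. Hence $r'_S\le\kappa^{|S|}/M$ everywhere.

**Lemma 3.** *With probability at least $1-e^{-\ell}$, we have $\hat G/G\in[1/2,2]$.*

**Proof.** Divide one pilot estimate by $G$. Its heavy part has mean $p$. Its regular part has mean $1-p$. Classifying pairs of tuples by the set $S$ of positions they share, the Mecke formula gives the variance of the regular part as
$$\sum_{S\ne\emptyset}(\ell/n)^{|S|}\int (r'_S)^2\,dF_S\le(1+\ell/\Lambda)^m-1\le2/C_1 .$$
By Markov's and Chebyshev's inequalities, the estimate lies in $[1/2,2]$ with probability at least $0.99$. The median fails with probability at most $2^\ell(0.01)^{\ell/2}\le e^{-\ell}$. □

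From now on, condition on pilots for which this event holds. The weights are then $w=M'r/n^m$ with $2(M+\ell)\le M'\le8(M+\ell)\le16M\ell$. Consequently
$$M'\,r'_S\,n^{-|S|}\le16\,\ell\,\Lambda^{-|S|}.\tag{4}$$
Let $\Pi'$ be $\Pi$ with only the regular tuples of $\Xi$ added.

**Lemma 4.** *Let $j\le\ell$ and $H\ge0$. Sum $H(v_1,\dots,v_j)$ over all sequences of tuples with a prescribed pattern of shared points. The expected sum in $\Pi'$ is at most $e^j$ times the expected sum in $\Pi$.*

**Proof.** The pattern involves at most $j$ distinct points from each set. Each point comes either from $\Pi$ or from a tuple of $\Xi$. Group the points that come from the same tuple of $\Xi$ into a block.

A block has at most one point in each set. If it meets exactly the sets in $S$, the Mecke formula gives it intensity $M'r'_SF_S$. The same points drawn from $\Pi$ would have intensity $n^{|S|}F_S$, and (4) bounds the ratio. There are at most $j^{|S|}$ possible blocks of type $S$. Summing over all families of blocks, the expectation grows by a factor of at most
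$$\prod_{S\ne\emptyset}\big(1+16\ell\Lambda^{-|S|}\big)^{j^{|S|}}\le\exp\big(16\ell\,[(1+j/\Lambda)^m-1]\big)\le e^{32j/C_1}\le e^j.\qquad\square$$

**Lemma 5.** $\Pr(\Pi+\Xi\text{ is not sparse})\le23M'p+e^{-\ell}$.

**Proof.** The process $\Xi$ contains a heavy tuple with probability at most $M'p$. Otherwise $\Pi+\Xi=\Pi'$. By Lemma 4 with $j=1$, the heavy tuples that can be formed in $\Pi'$ have expected total weight at most $eM'p$. This weight exceeds $1/8$ with probability at most $8eM'p$.

For a point $x$, let $L(x)$ be the total weight of the regular tuples through $x$. It remains to show that, with probability at least $1-e^{-\ell}$, every point of $\Pi'$ has $L(x)\le1/(8m)$. Together these bounds give $D(v)\le1/8+1/8$ for all $v$.

We first work in $\Pi$. Expand $\sum_xL(x)^\ell$ as a sum over regular tuples $v_1,\dots,v_\ell$ with a common point in some position $e$. For $i\ge2$, let $S_i\ni e$ be the set of positions at which $v_i$ reuses a point of an earlier tuple. The reused points can be chosen in at most $\ell^{|S_i|-1}$ ways.

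Integrate out the new points of $v_\ell$, then those of $v_{\ell-1}$, and so on. By (4), $v_i$ contributes at most $16\ell\Lambda^{-|S_i|}$, and $v_1$ contributes at most $M'$. Thus
$$E\sum_xL(x)^\ell\le mM'\Big[\frac{16\ell}{\Lambda}\Big(1+\frac\ell\Lambda\Big)^{m-1}\Big]^{\ell-1}\le mM'\Big(\frac{32}{C_1m}\Big)^{\ell-1}.$$
By Lemma 4 and Markov's inequality, some point of $\Pi'$ has $L(x)>1/(8m)$ with probability at most $8e\,m^2M'(256e/C_1)^{\ell-1}$. Since $\ell\ge2$ and $m^2M'\le16\ell e^{2\ell}$, this is at most $e^{-\ell}$ for large $C_1$. □

**Proof of Theorem 3.** We have $1-p\le P(Mr_{\{1\}}\le\kappa)\le\kappa$, so $N\ge Cm\ell/2$. Hence Step 1 fails with probability at most $me^{-N/6}\le e^{-\ell}$. Sparse sets of size at most $N$ have total weight at most $N/4$, so they pass the test on $\sum_vw_v$.

By Lemma 3, Theorem 2 and Lemma 5, the matching can be replaced by $\Xi$ at a further cost of $184(M+\ell)p+2e^{-\ell}$. The process $\Xi$ has fewer than $M$ tuples with probability at most $\exp(M-(1-1/e)M')\le e^{-\ell}$. Otherwise, $M$ of its tuples in random order have law $P^{\otimes M}$. Finally, $4e^{-\ell}\le\delta$. □

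## 6 Inference in Sample-Based Models

We now turn to the setting of MCHMMs, in which the factors of the model are themselves sample sets.

### 6.1 The Minimax Rate

Consider finitely many coordinates with values in $[0,1]$, divided into free coordinates $U$ and observed coordinates $O$. The observed coordinates are fixed at values $o\in(0,1)^O$. Factor $e\in\{1,\dots,m\}$ is a probability density $f_e$ on the coordinates in a scope $A_e$, and every scope contains a free coordinate. The posterior is
$$f^\star(z)\propto\prod_{e=1}^mf_e\big((z,o)_{A_e}\big),\qquad z\in[0,1]^U .$$

Fix $b>1$, $L>0$ and $0<s\le2$. We assume $1/b\le f_e\le b$, and the following smoothness:

- If $s\le1$, each $f_e$ is Hölder of order $s$ with constant $L$. The case $s=1$ is the Lipschitz condition of [24].
- If $s>1$, each $f_e$ is periodic, and its gradient is Hölder of order $s-1$ with constant $L$.

An algorithm receives $N$ samples from each $f_e$ and outputs $M$ points of $[0,1]^U$. It may be any randomized algorithm, not only a resampler. Let $\mathcal E(N,M)$ be the smallest achievable worst-case total variation distance from $(f^\star)^{\otimes M}$.

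For a set $S$ of factors, let $U(S)$ be the set of free coordinates in their scopes, and put
$$c(S)=\sum_{e\in S}|A_e|-|U(S)| .$$
This counts the equalities needed for one sample from each factor in $S$ to agree with the others and with the observations. We assume that $c(S)>0$ for some $S$, and define
$$h(N,M)=\max_{S:\,c(S)>0}\Big(\frac{M}{N^{|S|}}\Big)^{1/c(S)}.\tag{5}$$

**Theorem 4 (Minimax Inference Theorem).** *There is a constant $C$, depending on the scopes and on $o,b,L,s$, such that for $N\ge2$ and $1\le M\le N/(C\log N)$,*
$$\frac1C\min\Big\{1,\frac{\sqrt M\,h(N,M)^s}{(\log N)^{5/2}}\Big\}\ \le\ \mathcal E(N,M)\ \le\ C(\log N)^{2m}\sqrt M\,h(N,M)^s .$$

For one output, the rate is $N^{-s/\rho}$ with $\rho=\max_Sc(S)/|S|$. The most tightly constrained part of the model thus plays the role of the dimension. For example, every pairwise model on scalar variables has $\rho<2$, whatever its graph.

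### 6.2 Proof of the Upper Bound

Let $1/h$ be an integer. If $s\le1$, let $k(z,x)=1/h$ when $z$ and $x$ lie in the same grid interval of length $h$. If $s>1$, let $k(z,x)=1/h$ when their distance on the circle is at most $h/2$. In both cases $k$ is zero otherwise.

With $z_O=o$, define
$$k_e(z,x_e)=\prod_{i\in A_e}k(z_i,x_{e,i}),\qquad\bar f_e(z)=\int k_e(z,x_e)f_e(x_e)\,dx_e .$$
Then $1/b\le\bar f_e\le b$ and $|\bar f_e-f_e|\le Ch^s$. For $s>1$, the second bound uses the symmetry of $k$.

Apply Table 1 with the weight
$$g(x_1,\dots,x_m)=\int\prod_ek_e(z,x_e)\,dz .$$
From each output tuple, draw $z$ with density proportional to the integrand. If the tuple has law $P$, then $z$ has density $\bar f\propto\prod_e\bar f_e$. Moreover,
$$r_S(x_S)=\int\bar f(z)\prod_{e\in S}\frac{k_e(z,x_e)}{\bar f_e(z)}\,dz .$$

Let $\Delta$ bound the number of scopes that share a free coordinate with a given scope, counting that scope itself. At most $\Delta|S|$ factors involve $U(S)$, so the marginal of $\bar f$ on $U(S)$ is at most $b^{2\Delta|S|}$. Integrate one kernel for each coordinate in $U(S)$, and bound each of the remaining $c(S)$ kernels by $1/h$. This gives
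$$r_S\le K^{|S|}h^{-c(S)},\qquad K=b^{2\Delta+1}.$$

Let $\kappa$ be the argument of $p$ in Theorem 3. Put $N'=\kappa/K$, and suppose $M\le N'$. Choose $h$ between $h(N',M)$ and $2h(N',M)$. Then $Mr_S\le\kappa^{|S|}$ for every $S$, so $p(\kappa)=0$. By Theorem 3, the output is within $\delta$ of $\bar f^{\otimes M}$.

Since $|\log(\bar f/f^\star)|\le Cmh^s$, the squared Hellinger distance between $\bar f$ and $f^\star$ is $O(m^2h^{2s})$. This distance is subadditive over independent copies, and therefore
$$\mathcal E(N,M)\le Cm\sqrt M\,h(N',M)^s+\delta .\tag{6}$$
The constant in (6) depends only on $b$, $L$, $s$ and the largest scope size.

Now take $\delta=N^{-2m}$, which is at most $h(N,M)^s$. Then $N'\ge N/(C\log N)$, and $h(N',M)\le(C\log N)^m\,h(N,M)$. The upper bound follows. □

### 6.3 Proof of the Lower Bound

We hide independent signs in small cells of the factors. A true posterior sample is correlated with the signs of all the cells it lies in. An algorithm can produce such correlation only in cells where it has input points.

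Fix an algorithm with worst-case error $\mathcal E$. Let $S$ attain the maximum $h_*=h(N,M)$ in (5). Choose $h\in[\epsilon h_*/2,\epsilon h_*]$ with $1/h$ an integer, where $\epsilon$ is a small constant. Constants that multiply $\epsilon$ or $\sqrt\epsilon$ below do not depend on $\epsilon$.

**Perturbations.** Let $\chi$ be a smooth function with values in $[0,1]$ and period $2^{-m}$. Suppose it vanishes near the multiples of $2^{-m}$ and equals $1$ on the middle half of each period. On $[0,1]$, put
$$\psi_e(u)=\chi(u)\,\mathrm{sign}\sin(2^e\pi u).$$
By the orthogonality of the Walsh functions, every nonempty product of distinct $\psi_e$ has integral zero.

Divide each free axis into intervals of length $h$. On each observed axis take a single interval of length $h$, placed so that $\chi=1$ at the local coordinate of the observed value. An *$e$-cell* $Q$ is a product of such intervals over $A_e$. Let $\psi_{e,Q}$ be the product of $\psi_e$ over the local coordinates of $Q$, and zero outside $Q$. For signs $\sigma_{e,Q}$, define
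$$f_e=1+\eta\sum_Q\sigma_{e,Q}\psi_{e,Q}\quad(e\in S),\qquad f_e=1\quad(e\notin S).\tag{7}$$

These densities are admissible for $\eta\le\eta_0$, where $\eta_0\le1/2$ is a small constant times $h^s$. Each of them integrates to one along every coordinate. Expanding the product shows that $\prod_ef_e$, evaluated at $o$, averages to one over each grid cube in $[0,1]^U$. So this product is exactly $f^\star$.

**Case 1: $S=\{e\}$.** Here $Nh^{c(S)}\le\epsilon M$, and $c(S)=|A_e\cap O|$. Modify (7) to use one cell whose free sides are all of $[0,1]$, and take $\eta=\min\{\eta_0,M^{-1/2}\}$.

By the Hellinger bound, the two choices of sign give input laws within $C\eta\sqrt{\epsilon M}$ of each other. The same then holds for the output laws. Under the two posteriors, the sign of $\psi_{e,Q}$ has opposite biases of order $\eta$. Their $M$-fold products are therefore at distance at least a constant times $\eta\sqrt M$. For small $\epsilon$, the triangle inequality gives $\mathcal E\ge\eta\sqrt M/C$, as required.

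**Case 2: $|S|\ge2$.** Every nonempty $S'$ satisfies $N^{|S'|}h_*^{c(S')}\ge M$, with equality at $S$. Let $e\in S$. Comparing $S$ with $S\setminus e$, and then using $S'=\{e\}$, gives
$$Nh_*^{|A_e|}\le1,\qquad Mh_*^{|A_e\cap U|}\le1 .\tag{8}$$
Put $\lambda_e=-\log(Nh^{|A_e|})\ge1$ and $\lambda=\sum_{e\in S}\lambda_e\le C\log N$.

Draw the signs uniformly. Let $\mathbf P$ be the joint law of the signs and $M$ true posterior samples. Let $\mathbf Q$ be the joint law of the signs and the algorithm's output. These laws are within $\mathcal E$ of each other.

Call an output *usable* if, for every $e\in S$, it is the only output in its $e$-cell $Q$ and $|\psi_{e,Q}|=1$ there. Under $\mathbf P$, the condition on $\psi$ holds with probability at least $2^{-m-|U|}$. By (8), the output shares a cell with probability at most $m\epsilon$. Hence there is a constant $c_0>0$, independent of $\epsilon$, such that the event
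$$B=\{\text{at least }M_0=\lceil c_0M\rceil\text{ outputs are usable}\}$$
has $\mathbf P(B)\ge c_0$.

On $B$, take the first $M_0$ usable outputs. For each of them and each $e\in S$, form the sign $\xi_j=\sigma_{e,Q}\psi_{e,Q}$ at that output, and give it the coefficient $a_j=\lambda_e$. Our test statistic is
$$W=\sum_ja_j\xi_j,\qquad\text{where}\quad\sum_ja_j^2\le M_0\lambda^2 .$$

Under $\mathbf P$, given the outputs, the $\xi_j$ are independent with means $\beta_j=\eta$. So $\sum_ja_j\beta_j=\eta M_0\lambda$.

Under $\mathbf Q$, given the inputs and outputs, the $\xi_j$ are again independent. If the cell of $\xi_j$ contains $n_j$ input points, its mean satisfies $|\beta_j|\le\tanh(n_j\,\mathrm{artanh}\,\eta)\le\eta n_j$.

To control these counts, sum over the grid cubes $z$ of $[0,1]^{U(S)}$:
$$Y=\frac{1}{M_0e^{\lambda-1}}\sum_z\exp\Big(\sum_{e\in S}\lambda_en_e(z)\Big).$$
Here $n_e(z)$ is the number of samples of $f_e$ in the $e$-cell of $z$. For fixed $z$, these counts are independent and binomial with parameters $N$ and $h^{|A_e|}$. Thus $\log E\exp(\lambda_en_e(z))\le1$, and
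$$EY\le e^{m+1}N^{|S|}h^{c(S)}/M_0\le C\epsilon .$$
Usable outputs occupy distinct cubes. Jensen's inequality therefore gives, under $\mathbf Q$ and on $B$,
$$\sum_ja_j|\beta_j|\le\eta M_0\,(\lambda-1+\log^+Y).\tag{9}$$

*Large signal.* Suppose that $\eta_0\sqrt M$ exceeds a large constant times $\lambda$, and take $\eta=\eta_0$. Apply Chebyshev's inequality under both laws to the event $B\cap\{W\ge\eta M_0(\lambda-1/2)\}$. Using (9) and $\Pr(Y>1)\le C\epsilon$, we get
$$\mathcal E\ge c_0-C\epsilon-\frac{8\lambda^2}{\eta^2M_0}\ge\frac{c_0}2 .$$

*Small signal.* Otherwise take $\eta=\min\{\eta_0,M^{-1/2}\}$, so that $\eta\ge\eta_0/(C\lambda)$. Put $\tau=\gamma\lambda^{-3/2}M^{-1/2}$ for a small constant $\gamma$. For independent signs,
$$E\sin\tau W=\prod_j\cos(\tau a_j)\cdot\mathrm{Im}\prod_j\big(1+i\beta_j\tan(\tau a_j)\big).$$
This differs from $\tau\sum_ja_j\beta_j$ by $O(xy+x^3)$, where $x=\tau\sum_ja_j|\beta_j|$ and $y=\tau^2\sum_ja_j^2\le1$. For $x\le1$ this follows by expanding the products, and for $x>1$ it is trivial.

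By (9), the bound $(\log^+Y)^3\le6Y$, and $\eta^2M\le1$, the expected remainder on $B$ is at most $C\gamma^2\tau\eta M_0$ under either law. Comparing the two expectations of $1_B\sin\tau W$ gives
$$\begin{aligned}2\mathcal E&\ge\tau\eta M_0\big[\lambda\mathbf P(B)-(\lambda-1)\mathbf Q(B)-C\epsilon-C\gamma^2\big]\\&\ge\tau\eta M_0\,[c_0/2-\lambda\mathcal E].\end{aligned}$$
Since $\tau\eta M_0\lambda\le1$, we obtain $\mathcal E\ge c_0\tau\eta M_0/6\ge\eta_0\sqrt M/(C\lambda^{5/2})$. This completes the proof of Theorem 4. □

### 6.4 Implications for Hidden Markov Models

Consider an HMM with horizon $T\ge2$, states in $[0,1]^k$ and observations in $[0,1]^d$. Its factors are the initial density $\pi$, the transition densities $\mu_t$, and the observation densities $\nu_t$. Assume that they satisfy the conditions of Section 6.1.

We are given $N$ samples from $\pi$. For each $\mu_t$ and $\nu_t$, we are given $N$ pairs whose conditioning state is uniformly distributed. The task is to draw $M$ independent state trajectories given the observations.

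**Corollary 2.** *Theorem 4 holds for this class of HMMs, with*
$$h(N,M)=\max\Big\{\Big(\frac MN\Big)^{\frac1d},\ \Big(\frac M{N^{2T-1}}\Big)^{\frac1{(2T-2)k+Td}},\ \Big(\frac M{N^{2T}}\Big)^{\frac1{(2T-1)k+Td}}\Big\}.$$
*For fixed $k,d,b,L,s$, one trajectory can be drawn with error at most*
$$\mathrm{poly}(T,\log N)\cdot N^{-s/\max\{d,\ k+d/2\}},$$
*using an expected number of arithmetic operations polynomial in $N$ and $T$. The minimax exponent for one trajectory tends to this exponent as $T\to\infty$.*

**Proof.** The hard instances in Section 6.3 integrate to one along every coordinate, so they are HMMs. Both bounds therefore apply.

The value (5) is the smallest $h$ for which $N^{|S|}h^{c(S)}\ge M$ for all $S$. The left side is multiplicative over connected components, so it suffices to consider connected $S$. If such an $S$ has $i$ observation factors and $j$ other factors, then
$$N^{|S|}h^{c(S)}=h^{-k}\,(Nh^k)^j\,(Nh^{k+d})^i,\qquad i\le T,\quad i-1\le j\le T.$$
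If $Nh^k<1$, the minimum is at $(i,j)=(T,T)$. Otherwise it is at $(1,0)$ or $(T,T-1)$. This gives the formula.

For $M=1$, the three ratios $c(S)/|S|$ are at most $\max\{d,k+d/2\}$, and their maximum tends to this value as $T\to\infty$. The error bound now follows from (6) with $m=2T$, $\Delta\le5$ and $\delta=1/N$. It is trivial if $N'<1$.

Finally, $g$ is a product over time of terms that each involve at most three sample points. Forward-backward therefore performs a summation step in $O(TN^3)$ operations. □

Take Lipschitz densities with $k=d=2$, the dimensions of the gesture experiment in [24]. Estimating one factor then has minimax rate $N^{-1/6}$, whereas a trajectory can be sampled with error $N^{-1/3}$, up to the factors above. The cells that achieve this are so small that most of them are empty.

For a time-invariant HMM, the upper bounds apply after splitting each sample set into $T$ parts. The lower bound is proved only for factors that may vary with time.

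## 7 Related Work

For a single sample set, Chatterjee and Diaconis [7] identified the sample size that importance sampling requires. Block and Polyanskiy [3] studied the selection of one sample from one set (see also [4]). Closest to Theorems 1 and 3 is the work of Liu, Yassaee and Verdú [13], who select one pair with a prescribed joint law from two independent lists.

Conditions on all subsets $S$ are familiar from thresholds for small subgraphs [5], from counts of disjoint copies [9], and from the spread lemma. Our use of $\Pi+\Xi$ is a planting argument, as in [16]. These results provide one tuple with the right law, or many disjoint tuples with no control of their joint law. To our knowledge, Theorem 3 is the first to provide a nearly optimal number of independent tuples for general weights.

Sums over all tuples appear in embedded HMMs [17], in divide-and-conquer sequential Monte Carlo [12], and in product-form estimators [10]. There they serve estimation or Markov chain updates, and the resulting samples are dependent.

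Distribution (2) is due to Shearer [21], and its positivity under a local lemma condition is known [20]. Identity (3) is a negative-activity analogue of a recursion of Michelen and Perkins [14]. Coin combines the Poisson coin of exact diffusion simulation [2] with a branching process in the spirit of Moser and Tardos [15]. We are not aware of an earlier use of Shearer's distribution for resampling, or of Theorem 2.

Sample sets are commonly multiplied by first fitting densities, with trees [24, 25] or kernels [18, 23]. The guarantees given for these methods pass through the estimation error. When a sampler is judged conditionally on its input, sampling is essentially as hard as estimation [22]. Our unconditional criterion is the one used in sample amplification [1], and it permits faster rates. Exact sampling from integer powers of a discrete distribution, by collisions, is studied in [8]. Bernoulli factories of the kind used there also underlie [6].

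## 8 Conclusion

We have presented a resampling algorithm that combines any number of sample sets into nearly independent draws from a weighted product. For atomless inputs it is optimal among resamplers on every instance, up to the factors in Corollary 1. It also yields the minimax rate, up to logarithms, for inference in fixed graphical models with sampled factors that are bounded above and below and Hölder smooth. That rate depends on the graph only through the quantity (5).

Three questions remain open. The first is the sharp dependence on $m$ and on the logarithmic factors. The second is the rate for smoothness $s>2$, where the kernels used here stop improving. The third is the rate when only some of the hidden variables have to be output.
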